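# Heterogeneity Has a Price in Distributed Learning: Tight Bounds from a Generalization Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case expected generalization error of one-round distributed learning depends on data heterogeneity. There are $K$ clients with $n$ samples each. Heterogeneity enters through the probability $p\in[1/K,1]$ of identifying a client from one of its samples. First, we sharpen the conditional mutual information (CMI) bound $\sqrt{2E/n}$ of Kavian, Chor, Sefidgaran and Zaidi, where $E$ is the average local CMI, to $\sqrt{pE/n}+4E/n$. The new bound has the optimal order and leading constant for every choice of non-atomic client distributions. Next, we consider distributed support vector machines (D-SVM) with data radius $\rho$ and margin $\theta<\rho/K$, and find the worst-case margin generalization error up to absolute constants for every $n$. For large $n$ it is of order $\frac{\rho}{K\theta}\sqrt{p\log(e/p)/n}$. With homogeneous clients, this improves the known dependence on $K$ from $K^{-1}$ to $K^{-3/2}\sqrt{\log K}$. For a fixed information budget or data radius, heterogeneity therefore increases the worst-case generalization error.

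## I. Introduction

Many learning systems build one model from data held by several clients, whose distributions may differ. Much is known about how such differences affect optimization. Their effect on generalization has mostly been assessed by comparing upper bounds, and such comparisons are inconclusive without matching lower bounds.

We consider the one-round system of Kavian et al. [1]. Client $k\in[K]$ draws $n$ independent samples from $\mu_k$ and computes a model $W_k$. The server outputs

$$\overline W=\frac1K\sum_{k=1}^K W_k. \tag{1}$$

We address the following question:

*How large can the generalization error of $\overline W$ be, and which feature of $\mu_1,\dots,\mu_K$ determines it?*

### A. Main contributions

- We improve the CMI bound of [1, Theorem 1] by a factor $\sqrt{p/2}$ in the leading term (Theorem 1). For homogeneous clients this is a gain of order $\sqrt K$, and it holds for any bounded loss.
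- We prove a matching lower bound for every tuple of non-atomic distributions (Theorem 2).
- We prove a D-SVM bound (Theorem 3) that improves [1, Theorem 8] by a factor of order $\sqrt{p\log(e/p)}$ or better for large $n$. It is never worse in order when the latter is non-vacuous.
- We show that this D-SVM bound is tight, including its logarithms (Theorem 4).

### B. Relation to prior art

The closest work is [1], which extends the CMI framework of [2] to the system (1). Its general bounds contain no explicit measure of heterogeneity. Its D-SVM bound refines that of [5] and depends on heterogeneity through the radii and centers of the clients' supports. Both works bound each client's contribution separately. Our gain comes from a constraint that these contributions satisfy jointly.

Other information-theoretic bounds for distributed learning appear in [3], [4], [6], [7]. Decay in $K$ in terms of local information is obtained in [4], [6] for structured losses, such as Bregman divergences. The recent Wasserstein bound of [7] implies [1, Theorem 1] and the basic CMI bound of [6]. The general bounds of [6], [7] depend on the law of the aggregated model, and can be smaller than ours when aggregation discards information. Remark 1 in Appendix B gives systems on which their total-variation and CMI forms exceed ours by a factor of order $\sqrt K$. Stability bounds that grow with heterogeneity are given in [8] for specific multi-round algorithms. For a single client, tight margin bounds are due to Grønlund, Kamma and Larsen [9] and Larsen and Schalburg [10].

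Our proofs use several existing ideas:

- Lemma 1 rests on Hájek's projection [11].
- Inequality (7) is a variant of the second-moment CMI bounds of Wang and Mao [12].
- Gaussian perturbation of linear classifiers is standard in PAC-Bayes analysis [13], and the per-sample use of mutual information follows [14].
- Treating the smoothing error as a function with a small Lipschitz constant is the idea of [10].
- Exploiting atypical counts of basis vectors follows the centralized lower bounds of [9].

### C. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. Norms are Euclidean, and $\Phi$ is the standard normal distribution function. We write $\asymp$ for equality up to absolute constant factors. The KL divergence of a random sign with mean $t$ from a uniform sign is

$$\phi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad\text{so that}\qquad t^2\le 2\phi(t)\le \frac{t^2}{1-t^2}. \tag{2}$$

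## II. System model and preliminaries

Client $k$ holds $S_k=(Z_{k,1},\dots,Z_{k,n})\sim\mu_k^{\otimes n}$ and draws $W_k\sim P_{W_k|S_k}$. The pairs $(S_k,W_k)$ are independent across clients. For a loss $\ell(z,w)\in[0,1]$, set

$$\operatorname{gen}_k=\mathbb E_{Z\sim\mu_k}\ell(Z,\overline W)-\frac1n\sum_{i=1}^n\ell(Z_{k,i},\overline W),\qquad \operatorname{gen}=\frac1K\sum_{k=1}^K\operatorname{gen}_k .$$

Let $\bar\ell(z)=\mathbb E\,\ell(z,\overline W)$, and let $\mathcal L=\frac1K\sum_k\int\bar\ell\,d\mu_k$ be the expected population risk.

**Definition 1 (Heterogeneity degree).** Let $\nu=\sum_k\mu_k$, and let $\mu^\vee$ be the measure with $\nu$-density $\max_k d\mu_k/d\nu$. The heterogeneity degree is

$$p=\mu^\vee(\mathcal Z)/K .$$

This is the success probability of the best guess of a uniformly chosen client from one of its samples. Equivalently, $\log(Kp)$ is the maximal leakage [15] from the client index to a sample. Identical distributions give $p=1/K$, and mutually singular ones give $p=1$. If at most $M$ of the distributions are distinct, then $p\le M/K$.

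We measure the influence of client $k$ on the loss by

$$f_k(z,w)=\mathbb E[\ell(z,\overline W)\mid W_k=w]-\bar\ell(z),\qquad v_k=\int\mathbb E\big[f_k(z,W_k)^2\big]\,d\mu_k(z),$$

and we put

$$V=\frac1K\int\operatorname{Var}\big(\ell(z,\overline W)\big)\,d\mu^\vee(z).$$

**Lemma 1.** We have $\frac1K\sum_k v_k\le V\le\min\{p/4,\mathcal L\}$. For identical distributions, $V\le\mathcal L/K$.

The proof is in Appendix E. Informally, independent clients cannot all control the loss at the same point. When their distributions overlap, each has little control over its own samples on average.

## III. CMI-type generalization bounds

Let $S_k'=(Z'_{k,1},\dots,Z'_{k,n})$ be an independent copy of $S_k$, and let $\mathbf J_k$ consist of $n$ independent uniform signs. The supersample $\mathfrak Z_k$ lists the pairs $(Z_{k,i},Z'_{k,i})$, with pair $i$ reversed when $J_{k,i}=-1$. Set

$$E=\frac1K\sum_{k=1}^K I(W_k;\mathbf J_k\mid\mathfrak Z_k).$$

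In this notation, [1, Theorem 1] reads $\mathbb E[\operatorname{gen}]\le\sqrt{2E/n}$.

### A. In-expectation bound

The following result is proved in Appendix A.

**Theorem 1.** For all distributions, local algorithms and losses with values in $[0,1]$,

$$\big|\mathbb E[\operatorname{gen}]\big|\le2\sqrt{\frac{VE}{n}}+\frac{4E}{n}\le\sqrt{\frac{pE}{n}}+\frac{4E}{n}.$$

For homogeneous clients the last expression is $\sqrt{E/(nK)}+4E/n$. Its first term divides the information of one client by the sample size of all clients. The proof does not use the form of (1), so it applies to any aggregation rule that sees only $W_1,\dots,W_K$.

### B. Lower bound

Fix $n$ and $\mu_1,\dots,\mu_K$. Let $\mathcal G(\varepsilon)$ be the supremum of $\mathbb E[\operatorname{gen}]$ under (1), over all finite-dimensional model spaces, losses in $[0,1]$, and local algorithms with $E\le n\varepsilon$.

**Theorem 2.** If $\mu_1,\dots,\mu_K$ are non-atomic, then for every $n$ and $\varepsilon\in(0,1]$,

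$$\max\Big\{\sqrt{p\varepsilon}-\frac\varepsilon2,\ \varepsilon\Big\}\le\mathcal G(\varepsilon)\le\sqrt{p\varepsilon}+4\varepsilon .$$

In particular, $\mathcal G(\varepsilon)\asymp\sqrt{p\varepsilon}+\varepsilon$.

The proof is in Appendix B. The theorem holds for each tuple of distributions separately, so no finer measure of heterogeneity can improve the order of a bound based on $E$.

## IV. Effect of data heterogeneity on generalization: A warm up

Take $K=2$ with non-atomic distributions. Following [1], compare clients that sample from $\mu_1$ and $\mu_2$ with clients that both sample from $(\mu_1+\mu_2)/2$. The test distribution is the same in the two systems.

The first system has $p=(1+\mathrm{TV}(\mu_1,\mu_2))/2$, where $\mathrm{TV}$ is the total variation distance. The second has $p=1/2$. Theorem 2 gives

$$\lim_{\varepsilon\to0}\frac{\mathcal G^{\rm Het}(\varepsilon)}{\mathcal G^{\rm Hom}(\varepsilon)}=\sqrt{1+\mathrm{TV}(\mu_1,\mu_2)}.$$

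For general $K$, the corresponding limit is $\sqrt{Kp}$. At a small common information budget, the heterogeneous system thus has the larger worst-case error.

## V. Effect of data heterogeneity on generalization for D-SVM: General case

Now let $z=(x,y)\in\mathbb R^d\times\{-1,1\}$ and $\ell_\theta(z,w)=\mathbb 1\{y\langle x,w\rangle<\theta\}$. For $\theta>0$, define $\operatorname{gen}_{\theta,k}$ and $\operatorname{gen}_\theta$ as in Section II, with $\ell_0$ in the population risk and $\ell_\theta$ in the empirical risk. The quantities $\bar\ell$, $v_k$, $V$ and $\mathcal L$ refer to $\ell_0$.

The local algorithms are arbitrary subject to $\|W_k\|\le1$. This normalization is stated in [5] and used in the proof of [1, Theorem 8]. Assume that $\|X-b_k\|\le\rho_k$ almost surely under $\mu_k$, and put

$$\gamma_k=\frac{\rho_k}{K\theta},\qquad\beta_k=\frac{\|b_k\|}{K\theta}.$$

Our rates are expressed through

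$$\Psi_\omega(x)=\frac{x}{\log\big(1+\sqrt{x/\omega}\big)}\quad(x,\omega>0),\qquad\Psi_\omega(0)=0 .$$

**Lemma 2.** The function $\Psi_\omega(x)$ is increasing in $x$ and in $\omega$. Moreover:

- **A)** For $c\ge1$, $\Psi_\omega(cx)\le c\,\Psi_\omega(x)$. Also, $\Psi_{\omega/4}(x)\ge\Psi_\omega(x)/2$.
- **B)** $\sqrt{\omega x}\le\Psi_\omega(x)\le\sqrt{\omega x}+x/2$.
- **C)** For $\omega,x\le1$, $\Psi_\omega(\log(e/\omega))\ge1$ and $\Psi_\omega(x\log(e/\omega))\le4\sqrt x$.

The proof is in Appendix F.

### A. Generalization bound

**Theorem 3.** Let $\omega\in(0,1]$ satisfy $\omega\ge4V$. The choice $\omega=p$ is always allowed. Define

$$R_k=\begin{cases}32(1+\gamma_k^2)\log(e/\omega)+\log(2+4\beta_k),&\gamma_k+\beta_k>1/2,\\ 0,&\text{otherwise,}\end{cases}$$

and $R=\frac1K\sum_kR_k$. Then

$$\mathbb E[\operatorname{gen}_\theta]\le2\,\Psi_\omega\Big(\frac Rn\Big)\le2\sqrt{\frac{\omega R}{n}}+\frac Rn .$$

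The proof is in Appendix C. By Lemma 1, one may also take $\omega=\min\{p,4\mathcal L\}$ when $\mathcal L>0$, which gives a faster rate at small risk.

Theorem 3 does not follow by compressing all local models and applying Theorem 1. The $K$ compression errors would add up, and compensating for them would cancel the gain. We instead apply Lemma 1 to the uncompressed system and perturb one client at a time. The slack between $\ell_0$ and $\ell_\theta$ then absorbs the variance created by the perturbation.

### B. Lower bound

Fix $n,K,\theta$ and $p_0\in[1/K,1]$. Let $\mathcal G_\theta(p_0,\rho,b)$ be the supremum of $\mathbb E[\operatorname{gen}_\theta]$ over all dimensions, all local algorithms with $\|W_k\|\le1$, and all distributions with $p\le p_0$, $\rho_k\le\rho$ and $\|b_k\|\le b$.

**Theorem 4.** Suppose that $\gamma=\rho/(K\theta)>1$ and $\log(1+b/(K\theta))\le\gamma^2\log(e/p_0)$. Then, for every $n\ge1$,

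$$\mathcal G_\theta(p_0,\rho,b)\asymp\min\left\{1,\ \Psi_{p_0}\Big(\frac{\gamma^2\log(e/p_0)}{n}\Big)\right\}.$$

In particular, if $n\ge\gamma^2\log(e/p_0)/p_0$, then

$$\mathcal G_\theta(p_0,\rho,b)\asymp\frac{\rho}{K\theta}\sqrt{\frac{p_0\log(e/p_0)}{n}}. \tag{3}$$

Some condition on $\gamma$ is necessary: for $b=0$ and $\gamma\le1/2$, Theorem 3 gives $\mathbb E[\operatorname{gen}_\theta]\le0$.

The proof, in Appendix D, uses the following non-asymptotic form of the classical maximum-load estimates [16]. It is proved in Appendix G.

**Lemma 3.** Let $B\ge2$ and $1\le D\le n$ be integers. Throw $n$ balls independently and uniformly into $BD$ bins. Let $N_j$ be the load of bin $j$, and let $\lambda=n/(BD)$. Then

$$\mathbb E\Big(\max_{j\le B}N_j-\lambda\Big)_+\ge\frac{\Psi_\lambda(\log B)}{220}.$$

### C. Comparison

Assume $nK\ge2$. In our notation, the bound of [1, Theorem 8] is of order

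$$\sqrt{\frac1{nK}\sum_{k=1}^K\Big[\gamma_k^2\log(nK)\log\max\{3,1/\gamma_k\}+\log\max\{1,4n\beta_k\}\Big]}. \tag{4}$$

Let $R^0=\frac1K\sum[1+\gamma_k^2+\log(2+4\beta_k)]$, where the sum is over clients with $\gamma_k+\beta_k>1/2$. Each such client has $\gamma_k>1/8$ or $\beta_k>3/8$. Hence (4) is at least a constant times $\sqrt{R^0/n}$.

With $\omega=p$ we have $R\le32R^0\log(e/p)$. By Lemma 2, Theorem 3 therefore gives

- $O(\sqrt{R^0/n})$ whenever $R^0\le n$;
- $O\big(\sqrt{p\log(e/p)}\,\sqrt{R^0/n}\big)$ whenever $R\le pn$.

The $r$-th setup of [1] is built from $M$ base distributions and has at most $M-r+1$ distinct client distributions. Thus $p\le(M-r+1)/K$. For fixed $M$ and large $n$, the improvement is polynomial in $K$ in every one of these setups.

For $b=0$, $\gamma>1$ and $n\ge\gamma^2K\log(eK)$, the two extremes of (3) are

$$\mathcal G_\theta(1/K,\rho,0)\asymp\frac{\rho\sqrt{\log(eK)}}{\theta K^{3/2}\sqrt n},\qquad\mathcal G_\theta(1,\rho,0)\asymp\frac{\rho}{\theta K\sqrt n}. \tag{5}$$

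Up to logarithms, the bounds of [1], [5] give the second rate even for homogeneous clients.

### D. Discussion

Heterogeneity acts on D-SVM in two ways. It can shrink the radius of each client's support, which is the benefit identified in [1]. It also raises $p$, which is a cost that (4) does not capture. By (3), and up to logarithms, the benefit prevails in the worst case only when the radius shrinks by more than $\sqrt{Kp}$.

The cost persists when the test distribution is held fixed. Take a system that attains the second rate in (5), and let every client sample from the mixture of its distributions instead. All local algorithms then obey the first rate in (5).

Our lower bounds range over the class of algorithms covered by the bounds of [1], [5]. They do not describe a particular SVM solver, and so do not contradict the experiments of [1]. We do not treat tail bounds or multiple rounds, and we leave open the exact D-SVM rate for $1/2<\gamma\le1$.

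# Appendices

Appendices A–D prove Theorems 1–4. Appendices E–G prove Lemmas 1–3.

## A. Proof of Theorem 1

Put $\varepsilon=E/n$. All expectations in this proof include an independent uniform choice of $(k,i)\in[K]\times[n]$. Write $Z=Z_{k,i}$ and $Z'=Z'_{k,i}$.

The other clients' models are independent of $(S_k,S'_k,W_k)$, and $Z,Z'$ have the same law. Therefore

$$\mathbb E[\operatorname{gen}]=\mathbb E\big[f_k(Z',W_k)-f_k(Z,W_k)\big]. \tag{6}$$

**A second-moment inequality.** For bounded functions $a_k$, let $\Delta=a_k(Z,W_k)-a_k(Z',W_k)$. We claim that

$$|\mathbb E\Delta|\le\sqrt{2\varepsilon\,\mathbb E\Delta^2}. \tag{7}$$

Let $t_{k,i}=\mathbb E[J_{k,i}\mid W_k,\mathfrak Z_k]$. Then

$$\tfrac12\mathbb E\,t_{k,i}^2\le\mathbb E\,\phi(t_{k,i})=\frac1{nK}\sum_{k,i}I(W_k;J_{k,i}\mid\mathfrak Z_k)\le\varepsilon,$$

where the first step is (2), and the others hold because the signs are independent and uniform given $\mathfrak Z_k$. The product $J_{k,i}\Delta$ is a function of $(k,i,W_k,\mathfrak Z_k)$. Hence $\mathbb E\Delta=\mathbb E[t_{k,i}J_{k,i}\Delta]$, and Cauchy–Schwarz gives (7).

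**Applying (7) twice.** Let

$$g_k(z,w)=f_k(z,w)-\int f_k(\cdot,w)\,d\mu_k,\qquad X=g_k(Z,W_k),\qquad X'=g_k(Z',W_k).$$

These variables satisfy:

- $|X|,|X'|\le2$, since $|f_k|\le1$;
- $\mathbb EX'^2\le V$, by Lemma 1 and because centering reduces the second moment;
- $\mathbb E[XX']=0$, since $X'$ has mean zero given $(k,Z,W_k)$.

Set $\Sigma=\mathbb E(X-X')^2=\mathbb EX^2+\mathbb EX'^2$. We have $(X^2-X'^2)^2\le X^4+X'^4\le4(X^2+X'^2)$. So (7) with $a_k=g_k^2$ gives

$$\Sigma=2\,\mathbb EX'^2+\mathbb E[X^2-X'^2]\le2V+\sqrt{8\varepsilon\Sigma}.$$

It follows that $\sqrt\Sigma\le\sqrt{2V}+\sqrt{8\varepsilon}$. Now (6), together with (7) for $a_k=g_k$, yields

$$|\mathbb E[\operatorname{gen}]|\le\sqrt{2\varepsilon\Sigma}\le2\sqrt{V\varepsilon}+4\varepsilon .$$

The second inequality of the theorem follows from $V\le p/4$. ∎

## B. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, partition $\mathcal Z$ into sets $A_1,\dots,A_K$ such that $\mu_k$ has a maximal density on $A_k$. Then $\sum_k\mu_k(A_k)=Kp$.

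Fix $\zeta>0$. Since $\nu$ is non-atomic, we can refine this partition into finitely many cells $C_j$ with $\nu(C_j)\le\zeta$. Let $j(z)$ be the index of the cell containing $z$, and let $O_{k,j}\in\{0,1\}$ indicate that $S_k$ meets $C_j$. Models have one coordinate per cell.

**First construction.** Let $\eta=\sqrt{\varepsilon/(p+\varepsilon)}$. For $C_j\subseteq A_k$, coordinate $j$ of $W_k$ is a sign with mean $\eta(2O_{k,j}-1)$. These signs are independent given $S_k$, and all other coordinates are zero. The loss is $\ell(z,w)=\mathbb 1\{w_{j(z)}<0\}$.

For $z\notin A_k$, the loss does not depend on $W_k$, so these points contribute nothing to $\mathbb E[\operatorname{gen}_k]$. Within $A_k$, a training point of client $k$ has expected loss $(1-\eta)/2$. A fresh point has expected loss at least $(1+\eta)/2-\eta n\zeta$. Thus

$$\mathbb E[\operatorname{gen}]\ge p\eta(1-n\zeta).$$

To bound the CMI, let $Q_k(\cdot\mid\mathfrak Z_k)$ be the following product law. Signs are uniform on the cells of $A_k$ met by $\mathfrak Z_k$, and have mean $-\eta$ on the other cells of $A_k$. The remaining coordinates are zero. On average, $\mathfrak Z_k$ meets at most $2n\mu_k(A_k)$ cells of $A_k$. Hence

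$$I(W_k;\mathbf J_k\mid\mathfrak Z_k)\le\mathbb E\,D_{KL}(P_{W_k|S_k}\|Q_k)\le2n\mu_k(A_k)\phi(\eta).$$

By (2), $E/n\le p\eta^2/(1-\eta^2)=\varepsilon$. Letting $\zeta\to0$, we obtain

$$\mathcal G(\varepsilon)\ge\frac{\sqrt{p\varepsilon}}{\sqrt{1+\varepsilon/p}}\ge\sqrt{p\varepsilon}-\frac\varepsilon2,$$

where we used $1-(1+x)^{-1/2}\le x/(1+x)\le\sqrt x/2$.

**Second construction.** Each client tosses an independent coin. It sends $(O_{k,j})_j$ with probability $\varepsilon$, and the zero vector otherwise. Conditioning on the coin gives $E\le\varepsilon n\log2\le\varepsilon n$.

Take $\ell(z,w)=\mathbb 1\{w_{j(z)}=0\}$. The population risk is at least $1-nK\zeta$, while the expected empirical risk is at most $1-\varepsilon$. Letting $\zeta\to0$ gives $\mathcal G(\varepsilon)\ge\varepsilon$. ∎

**Remark 1.** Take identical distributions and $\eta=1/(2\sqrt K)$. Let every client report the signs of the first construction for all cells, in a block of coordinates of its own. The same calculation gives $E/n\le\eta^2/(1-\eta^2)$, so Theorem 1 gives $O(1/K)$ for every loss.

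If a training point and its ghost lie in different cells, exchanging them moves the law of $\overline W$ by at least $\eta(1-n\zeta)$ in total variation. For small $\zeta$, the per-sample total-variation and square-root CMI bounds for $\overline W$ are therefore $\Omega(1/\sqrt K)$.

## C. Proof of Theorem 3

Fix a client $k$, and drop its index from $S_k,W_k,b_k,\gamma_k,\beta_k$. Let $Z$ be a uniformly chosen entry of $S=(Z_1,\dots,Z_n)$, and let $Z'\sim\mu_k$ be independent of everything else. We only consider points $z$ with $\|x-b\|\le\rho_k$.

**a) Reduction to one client.** Define

$$u(z,w)=\frac{y\langle x,w\rangle}{K\theta},\qquad A_z=-\sum_{j\ne k}u(z,W_j),\qquad F(z,a)=\mathbb P(a<A_z)-\bar\ell(z).$$

The function $F(z,\cdot)$ is nonincreasing. Its values lie in an interval of length one inside $[-1,1]$. Also,

$$\ell_0(z,\overline W)=\mathbb 1\{u(z,W)<A_z\},\qquad\ell_\theta(z,\overline W)=\mathbb 1\{u(z,W)-1<A_z\}.$$

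By independence of the clients, $F(z,u(z,w))=f_k(z,w)$, and

$$\mathbb EF(z,u(z,W))=0,\qquad\mathbb E[\operatorname{gen}_{\theta,k}]=-\mathbb EF(Z,u(Z,W)-1). \tag{8}$$

Suppose that $\gamma+\beta\le1/2$. Then $|u|\le1/2$, so $u(z,w)-1\le u(z,w')$ for all $w,w'$ in the unit ball. Monotonicity and the first identity in (8) give $F(z,u(z,w)-1)\ge0$. Hence $\mathbb E[\operatorname{gen}_{\theta,k}]\le0$. In steps b)–d), we assume $\gamma+\beta>1/2$.

**b) Smoothing.** Let $T$ be a nearest multiple of $1/2$ to $\langle b,W\rangle/(K\theta)$. It takes at most $N=2+4\beta$ values. Put

$$\xi=\frac{x-b}{K\theta},\qquad\tilde u(z,w,t)=y(\langle\xi,w\rangle+t).$$

Then $\|\xi\|\le\gamma$ and $|\tilde u(z,W,T)-u(z,W)|\le1/4$.

Let $L=\log(e/\omega)$ and $s^2=1/(64L)$. For an independent $G\sim\mathcal N(0,s^2)$, let $\mathcal E=\{|G|\le1/4\}$. We have

$$\delta:=\mathbb P(\mathcal E^c)=2\Phi(-2\sqrt L)\le e^{-2L}\le\omega/4 .$$

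Define

$$g(z,a)=\mathbb EF(z,a-\tfrac12+G),\qquad h(z,a)=\mathbb E\big[F(z,a-\tfrac12+G)\mid\mathcal E\big],\qquad q=h-g .$$

For a function $\chi(z,a)$, write $P\chi=\mathbb E\chi(Z,\tilde u(Z,W,T))$ and $P'\chi=\mathbb E\chi(Z',\tilde u(Z',W,T))$. On $\mathcal E$,

$$u(z,W)-1\le\tilde u(z,W,T)-\tfrac12+G\le u(z,W). \tag{9}$$

The left inequality and (8) give

$$\mathbb E[\operatorname{gen}_{\theta,k}]\le-Ph=(P'g-Pg)-P'h+(P'q-Pq). \tag{10}$$

**c) Bounding the smoothed term.** Let $\sigma^2=s^2/(1+\gamma^2)$. Let $\hat W=W+\sigma\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Then

$$\sum_iI(Z_i;\hat W,T)\le I(S;\hat W,T)\le I(W;\hat W)+\log N\le\frac1{2\sigma^2}+\log N=R_k, \tag{11}$$

where:

- the first inequality uses independence of the samples;
- the second uses the chain rule and data processing;
- the third uses $D_{KL}(\mathcal N(w,\sigma^2I)\|\mathcal N(0,\sigma^2I))=\|w\|^2/(2\sigma^2)$.

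With another independent standard Gaussian $G_0$, set

$$\hat g(z,\hat w,t)=\mathbb EF\Big(z,\ \tilde u(z,\hat w,t)-\tfrac12+\sqrt{s^2-\sigma^2\|\xi\|^2}\,G_0\Big).$$

For every $z$, the total noise $y\sigma\langle\xi,\Gamma\rangle+\sqrt{s^2-\sigma^2\|\xi\|^2}\,G_0$ has law $\mathcal N(0,s^2)$. Hence $\mathbb E\hat g(Z,\hat W,T)=Pg$. Put

$$Y=F\big(Z',\tilde u(Z',W,T)-\tfrac12+G\big),\qquad Y_0=F(Z',u(Z',W)).$$

These variables satisfy

$$\mathbb EY=P'g,\qquad\mathbb E[Y\mid\mathcal E]=P'h,\qquad\mathbb EY_0=0,\qquad\mathbb EY_0^2=v_k,$$

and $Y_0$ is independent of $\mathcal E$.

Fix $\lambda>0$, and let $\psi(x)=e^{-x}-1+x\ge0$. Then

$$-\lambda Pg\le\frac{R_k}n+\log\mathbb Ee^{-\lambda\hat g(Z',\hat W,T)}\le\frac{R_k}n+\log\mathbb Ee^{-\lambda Y}\le\frac{R_k}n-\lambda P'g+\mathbb E\psi(\lambda Y), \tag{12}$$

where:

- the first step is the Donsker–Varadhan inequality for each $Z_i$, averaged using (11);
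- the second is Jensen's inequality in $G_0$;
- the third is $\log x\le x-1$.

Let $c_\lambda=e^\lambda-1-\lambda$. Since $(e^x-1-x)/x^2$ is increasing, $\psi(\lambda a)\le c_\lambda a^2$ for all $a\ge-1$. On $\mathcal E$, the right inequality in (9) gives $Y\ge Y_0$. Thus $e^{-\lambda Y}\le e^{-\lambda Y_0}$, which means that

$$\psi(\lambda Y)\le\psi(\lambda Y_0)+\lambda(Y-Y_0)\qquad\text{on }\mathcal E.$$

Consequently,

$$\mathbb E\psi(\lambda Y)\le\mathbb E[\psi(\lambda Y)\mid\mathcal E]+\delta c_\lambda\le(v_k+\delta)c_\lambda+\lambda P'h .$$

Substituting in (12), we obtain

$$(P'g-Pg)-P'h\le\frac{R_k/n+(v_k+\delta)c_\lambda}{\lambda}. \tag{13}$$

**d) Bounding the remainder.** The function $q$ equals $\delta$ times the difference of two averages of $F(z,\cdot)$, so $|q|\le\delta$. Also,

$$q(z,a)=\mathbb P\big(G<A_z-a+\tfrac12\mid\mathcal E\big)-\mathbb P\big(G<A_z-a+\tfrac12\big).$$

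Its Lipschitz constant in $a$ is therefore at most the uniform distance between the density $\varphi$ of $G$ and the conditional density of $G$ given $\mathcal E$. This distance is

$$\max\Big\{\frac{\delta\,\varphi(0)}{1-\delta},\ \varphi(\tfrac14)\Big\}\le\frac{8\sqrt L}{\sqrt{2\pi}}\cdot\frac{e^{-2L}}{1-e^{-2}}\le4\sqrt L\,\frac{\omega^2}{e^2}\le\omega,$$

where the last step uses $\sqrt L\le L\le1/\omega$.

For each possible value $t$ of $T$, let

$$\Xi_t=\sup_{\|w\|\le1}\Big[\int q(z,\tilde u(z,w,t))\,d\mu_k(z)-\frac1n\sum_iq(Z_i,\tilde u(Z_i,w,t))\Big].$$

Symmetrization bounds $\mathbb E\Xi_t$ by twice a Rademacher complexity. Composing each coordinate with an $\omega$-Lipschitz function multiplies that complexity by at most $\omega$ [17, Lemmas 26.2 and 26.9]. With independent uniform signs $\epsilon_i$, this gives

$$\mathbb E\Xi_t\le\frac{2\omega}n\,\mathbb E\Big\|\sum_i\epsilon_iy_i\xi_i\Big\|\le\frac{2\omega\gamma}{\sqrt n}.$$

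Changing one sample changes $\Xi_t$ by at most $2\delta/n$. The bounded-differences inequality [18, Section 6.1] gives $\log\mathbb Ee^{a(\Xi_t-\mathbb E\Xi_t)}\le a^2\delta^2/(2n)$ for $a>0$. The sub-Gaussian maximal inequality then yields

$$P'q-Pq\le\mathbb E\max_t\Xi_t\le\frac{2\omega\gamma+\delta\sqrt{2\log N}}{\sqrt n}\le\frac\omega2\sqrt{\frac{32\gamma^2+\log N}n}\le\frac\omega2\sqrt{\frac{R_k}n}. \tag{14}$$

The third inequality uses $\delta\le\omega/4$ and Cauchy–Schwarz.

**e) Averaging over the clients.** Clients with $R_k=0$ contribute at most zero, by step a). If $R=0$, we are done. Otherwise, put $x=R/n$. Lemma 1 gives $\frac1K\sum_k(v_k+\delta)\le\omega/2$. By (10), (13), (14) and concavity of the square root,

$$\mathbb E[\operatorname{gen}_\theta]\le\frac{x+\omega c_\lambda/2}{\lambda}+\frac\omega2\sqrt x .$$

Choose $\lambda=\log(1+\sqrt{x/\omega})$. Since $a-\log(1+a)\le a^2/2$ for $a\ge0$, we have $c_\lambda\le x/(2\omega)$. The first term is thus at most $\frac54\Psi_\omega(x)$. The second is at most $\frac12\sqrt{\omega x}\le\frac12\Psi_\omega(x)$. This proves the first inequality of the theorem, and Lemma 2 B) gives the second. ∎

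## D. Proof of Theorem 4

Let $L=\log(e/p_0)$. For the upper bound, apply Theorem 3 with $\omega=p_0$. The assumptions give $R\le67\gamma^2L$. By Lemma 2 A),

$$\mathcal G_\theta(p_0,\rho,b)\le\min\{1,\ 134\,\Psi_{p_0}(\gamma^2L/n)\}.$$

We now construct a matching system with all $b_k=0$.

**a) Distributions.** Set

$$\kappa=\lceil1/p_0\rceil\le K,\qquad M=\lfloor K/\kappa\rfloor,\qquad B=2\kappa,\qquad D=\min\{n,\lceil\gamma^2\rceil-1\}.$$

Then $M\kappa\ge K/2$ and $2/p_0\le B\le4/p_0$. Also, $1\le D<\gamma^2$ and $D\ge\frac12\min\{n,\gamma^2\}$.

Form $M$ groups of $\kappa$ clients, and call the remaining clients idle. In dimension $d=MBD$, give each group its own $BD$ coordinates, split into $D$ blocks of size $B$.

A client generates a sample by drawing a uniform coordinate $j$ of its group and a uniform label $y$, and setting $x=y\rho e_j$. Idle clients use the distribution of the first group. Thus $\|x\|=\rho$ and $p=M/K\le p_0$.

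**b) Local algorithms.** Let $N_j$ count a client's samples at coordinate $j$, and let $\lambda=n/(BD)$. In each block of its group, a non-idle client selects a coordinate of largest count, breaking ties uniformly. It marks that coordinate if the count exceeds $\lambda$. Idle clients mark nothing. Every client outputs

$$W_k=\Big(\frac1\gamma+K\tau\Big)\sum_{j\text{ marked by }k}e_j-\tau\sum_{j=1}^de_j .$$

Since $D<\gamma^2$, a sufficiently small fixed $\tau>0$ ensures $\|W_k\|\le1$.

If nobody marks $j$, the margin of $\overline W$ at coordinate $j$ is $-\rho\tau<0$. Otherwise, it is at least $\rho/(K\gamma)=\theta$. So both $\ell_0$ and $\ell_\theta$ equal the indicator that nobody marks $j$.

**c) Generalization error.** Idle clients contribute zero in expectation, since $\overline W$ is independent of their data. By symmetry, a non-idle client marks each coordinate of its group with the same probability $\pi\le1/B$. For such a client $k$,

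$$\begin{aligned}\mathbb E[\operatorname{gen}_{\theta,k}]&=(1-\pi)^{\kappa-1}\,\mathbb E\sum_j\frac{\lambda-N_j}n\,\mathbb 1\{k\text{ does not mark }j\}\\&=(1-\pi)^{\kappa-1}\,\frac Dn\,\mathbb E\Big(\max_{j\le B}N_j-\lambda\Big)_+\\&\ge\frac1{440}\cdot\frac Dn\,\Psi_\lambda(\log B)=\frac1{440}\,\Psi_{1/B}\Big(\frac{D\log B}n\Big),\end{aligned}$$

where:

- the sum runs over the group's coordinates, and the first equality uses independence of the other $\kappa-1$ clients of the group;
- the second equality uses $\sum_j(\lambda-N_j)=0$ and symmetry of the blocks;
- the inequality uses Lemma 3 and $(1-\pi)^{\kappa-1}\ge1-\kappa/B=1/2$;
- the last equality uses $c\,\Psi_\omega(x)=\Psi_{c\omega}(cx)$.

At least half of the clients are non-idle. Moreover, $1/B\ge p_0/4$ and $D\log B\ge\frac14\min\{n,\gamma^2\}L$. Lemma 2 A) and C) now give

$$\mathbb E[\operatorname{gen}_\theta]\ge\frac1{7040}\,\Psi_{p_0}\big(\min\{1,\gamma^2/n\}L\big)\ge\frac1{7040}\min\{1,\ \Psi_{p_0}(\gamma^2L/n)\}.$$

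Finally, (3) follows from Lemma 2 B). ∎

## E. Proof of Lemma 1

Fix $z$. Write $U=\ell(z,\overline W)-\bar\ell(z)$ and $U_k=f_k(z,W_k)=\mathbb E[U\mid W_k]$. The $U_k$ are independent and centered, and $\mathbb E[UU_k]=\mathbb EU_k^2$. Therefore

$$0\le\mathbb E\Big(U-\sum_kU_k\Big)^2=\operatorname{Var}\big(\ell(z,\overline W)\big)-\sum_k\mathbb EU_k^2 .$$

Integrating against $\mu^\vee$, which dominates every $\mu_k$, gives $\sum_kv_k\le KV$.

The variance is at most $\bar\ell(z)(1-\bar\ell(z))\le\min\{1/4,\bar\ell(z)\}$. The remaining claims follow because $\mu^\vee(\mathcal Z)=Kp$ and $\mu^\vee\le\sum_k\mu_k$, with $\mu^\vee=\mu_1$ for identical distributions. ∎

## F. Proof of Lemma 2

Put $a=\sqrt{x/\omega}$, so that $\Psi_\omega(x)=\omega a^2/\log(1+a)$. Monotonicity in $\omega$ is clear from the definition. Monotonicity in $x$ holds because $a/\log(1+a)$ is increasing.

Item A) follows from monotonicity of the denominator and from $\log(1+2a)\le2\log(1+a)$.

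Item B) follows from $2a/(2+a)\le\log(1+a)\le a$.

For item C), let $L=\log(e/\omega)$, so that $1\le L\le1/\omega$. Then $1+\sqrt{L/\omega}\le2/\omega\le e^L$, which is the first claim. For $x\le1$, concavity gives

$$\log\big(1+\sqrt{xL/\omega}\big)\ge\sqrt x\,\log(1+\omega^{-1/2})\ge\sqrt x\,\max\{\log2,\tfrac12\log(1/\omega)\}\ge\frac{\sqrt x\,L}4,$$

which is the second. ∎

## G. Proof of Lemma 3

Let $a=\log B$ and $\Lambda=\Psi_\lambda(a)$. Each $N_j$ is binomial with success probability $\lambda/n\le1/2$.

**Case $\Lambda<20$.** It suffices to show that the expectation is at least $1/11$.

If $\lambda\le1/2$, the first $B$ bins receive a ball with probability $1-(1-1/D)^n\ge1-1/e$. On that event, the maximum exceeds $\lambda$ by at least $1/2$, which is enough.

If $\lambda>1/2$, let $X=N_1-\lambda$. Its variance satisfies $\sigma^2\ge1/4$, and $\mathbb EX^4\le\sigma^2+3\sigma^4$. By Hölder's inequality,

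$$\mathbb EX_+=\frac12\mathbb E|X|\ge\frac{\sigma^3}{2\sqrt{\mathbb EX^4}}\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}\ge\frac1{11}.$$

**Case $\Lambda\ge20$.** Let $m=\lfloor\lambda+\Lambda/10\rfloor$ and $t=m-\lambda$, so that $t\in[\Lambda/20,\Lambda/10]$. Since $\lambda\le n/B$, Lemma 2 C) gives

$$\Lambda\le n\,\Psi_{1/B}\big(\log(eB)/n\big)\le4\sqrt n .$$

Hence $\lambda<m<n$.

The inequality of Zubkov and Serov [19] states that, for an integer $m$ with $\lambda<m<n$,

$$\mathbb P(N_1\ge m)\ge\Phi(-\sqrt{2H}),\qquad H=m\log\frac m\lambda+(n-m)\log\frac{n-m}{n-\lambda}.$$

We bound $H$ as follows:

$$H\le t\log\Big(1+\frac t\lambda\Big)+\frac{t^2}{n-\lambda}\le\frac52\,t\log\Big(1+\frac t\lambda\Big)\le\frac\Lambda4\log\Big(1+\frac\Lambda\lambda\Big)\le\frac a2,$$

where:

- the first step applies $\log(1+x)\le x$ to $\lambda\log(m/\lambda)$ and to the second term of $H$;
- the second uses $t/(n-\lambda)\le\min\{1,t/\lambda\}\le\log(1+t/\lambda)/\log2$;
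- the third uses $t\le\Lambda/10$;
- the last uses $1+\Lambda/\lambda\le(1+\sqrt{a/\lambda})^2$, which follows from Lemma 2 B).

For $x\ge0$, we have $\Phi(-x)\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{-x^2-u^2}du\ge e^{-x^2}/3$. Thus $\alpha:=\mathbb P(N_1\ge m)\ge1/(3B)$.

The probability $\mathbb P(N_2\ge m\mid N_1=j)$ is nonincreasing in $j$. So the events $\{N_j\ge m\}$ are pairwise non-positively correlated. The second-moment method gives

$$\mathbb P\Big(\max_{j\le B}N_j\ge m\Big)\ge\frac{(B\alpha)^2}{B\alpha+(B\alpha)^2}\ge\frac14 .$$

The expectation in the lemma is therefore at least $t/4\ge\Lambda/80$. ∎
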